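# Same-Sector Tropical Linear Separation in the Space of Ultrametrics Is NEXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Wang and Yoshida classify equidistant phylogenetic trees with tropical hyperplanes of the ambient torus. They write their support vector machines (SVMs) as families of small linear programs, which simplify when each category occupies one sector. They ask for SVMs defined inside the space of ultrametrics, and suggest tropical linear spaces as separators. We take a separator to be a tropical linear subspace of codimension one, and a sector to be a component of its complement. When the number of leaves is part of the input, we prove that deciding whether two categories can be separated, each in a single sector, is NEXPTIME-complete. Unconditionally, this problem therefore has no formulation by efficiently constructed linear programs of polynomial size, even exponentially many. The hardness persists with a gap in the margin, and for a soft margin objective with penalty constant at least one. Without the same-sector assumption, separability is in EXPTIME. For $N$ leaves, the separators shatter exactly $2^{N-1}-1$ trees, and $\Theta(2^N/\sqrt N)$ under the same-sector assumption.

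## 1. Introduction

A phylogenomic study produces one tree for each gene, and a basic task is to tell two samples of such trees apart. An equidistant tree with $N$ leaves is recorded by its $d=\binom N2$ pairwise distances. These vectors form the space of ultrametrics $\mathcal U_N$, a tropical linear space of dimension $N-2$ in the torus $\mathbb R^d/\mathbb R\mathbf 1$ [1].

Gärtner and Jaggi [6] introduced SVMs whose separator is a tropical hyperplane of the torus, and Tang, Wang and Yoshida [12] developed them for trees. In [12] one chooses two indices for each data point and solves a linear program. There are exponentially many choices, so the authors study the case in which the indices are constant on each category. Each category then lies in one sector, and they obtain closed formulas for the margin. In the torus, separability is thus in NP, and same-sector separability is in P. The VC dimension is $d$, a result of Jaggi, Katz and Wagner used by Yoshida, Takamori, Matsumoto and Miura [14].

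These hyperplanes have far larger dimension than the space containing the data. Problem 7.3 of [12] asks for hard and soft margin SVMs over $\mathcal U_N$ itself, and for their formulation as optimization problems. The accompanying discussion proposes a tropical linear space inside $\mathcal U_N$ as the separator. We follow this proposal, with codimension one, and show that the approach of [12] cannot be extended to it.

Our main result is that same-sector separability over $\mathcal U_N$ is NEXPTIME-complete when $N$ is part of the input (Theorem 4.2). Since NP $\ne$ NEXPTIME, no choice of indices followed by a small linear program can decide it (Corollary 4.3). If a category may occupy several sectors, the problem is in EXPTIME (Theorem 5.1). So the assumption that simplifies the problem in the torus makes it harder in tree space, unless EXPTIME $=$ NEXPTIME. We also show that the separators shatter exponentially many trees (Theorem 4.6).

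Codimension-one tropical linear subspaces have been studied before. Their description in Proposition 3.4 is a valuated form of Crapo's linear subclasses [3], treated in general by Wang [13]. Nelson, Redlin and van der Pol [9] counted the linear subclasses for complete graphs. Our reduction borrows two ideas: paths that choose a literal from each clause [5], and reconfiguration problems encoded by subset sums [2]. Its main difficulty is that a separator has exponentially many parameters, almost all of which must be controlled by polynomially many trees.

Section 2 recalls tropical linear spaces, and Section 3 describes separators and their sectors. Section 4 states the lower bounds, and Section 5 gives the algorithms. Section 6 lists open problems. The longer proofs are in Appendix A.

## 2. Tropical Basics

We use max-plus arithmetic and the metric
$$d_{\rm tr}(u,v)=\max_e(u_e-v_e)-\min_e(u_e-v_e).$$
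A set is *tropically convex* if it contains $\max(a+u,b+v)$ for all its points $u,v$ and all $a,b\in\mathbb R$. These combinations form a path from $u$ to $v$ that stays within distance $d_{\rm tr}(u,v)$ of both ends.

**Definition 2.1 (Tropical Linear Space).** Let $\nu\not\equiv-\infty$ assign a value in $\mathbb R\cup\{-\infty\}$ to each $\rho$-set of coordinates. For a $(\rho+1)$-set $S$, let $\operatorname{gap}_S(u)$ be the largest minus the second largest of the numbers $\nu(S-e)+u_e$, $e\in S$. The gap is $0$ if all are $-\infty$.

For a $(\rho-1)$-set $T$, the *cocircuit* $c_T$ equals $\nu(T+e)$ at $e\notin T$ and $-\infty$ on $T$. We call $\nu$ a *valuated matroid* if all gaps of all cocircuits vanish. Its *tropical linear space* $L(\nu)$, of rank $\rho$, is the set of points of the torus at which all gaps vanish.

We use three known facts.

* **(F1)** $L(\nu)$ consists of the max-plus combinations of cocircuits that have finite coordinates [8, Theorem 14, due to Yu and Yuster].
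* **(F2)** If $L(\nu)\ne\emptyset$, then $d_{\rm tr}(u,L(\nu))=\max_S\operatorname{gap}_S(u)$. Indeed, each gap is $1$-Lipschitz, and the Red Rule [8, Theorem 15] gives a point $u-v\in L(\nu)$ with $0\le v_e\le\max_S\operatorname{gap}_S(u)$.
* **(F3)** Any $k+1$ points of $\mathbb R^k/\mathbb R\mathbf 1$ can be partitioned into two sets whose tropical convex hulls meet [7].

## 3. Separators in the Space of Ultrametrics

Let $\Omega$ be a set of $N\ge4$ leaves. Coordinates are indexed by pairs of leaves, regarded as edges of the complete graph on $\Omega$. A vector belongs to $\mathcal U_N$ if it satisfies the *three point condition*: its maximum on every triangle, and hence on every cycle, is attained at least twice. Adding constants represents any finite set of such vectors by equidistant trees of a common height. The space $\mathcal U_N$ is tropically convex and has rank $N-1$.

**Definition 3.1 (Separator and Sectors).** A *separator* is a nonempty tropical linear space $L\subset\mathcal U_N$ of rank $N-2$. Its *sectors* are the connected components of $\mathcal U_N\setminus L$.

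**Definition 3.2 (Dynkin System).** A *Dynkin system* is a family $\mathcal D\subseteq2^\Omega$ that contains $\emptyset$ and is closed under complements and disjoint unions. *Equivalence modulo $\mathcal D$* is generated by $A\sim\Omega\setminus A$ and by $A\sim A\cup X$ for $X\in\mathcal D$ disjoint from $A$.

A Dynkin system is closed under differences of nested sets, and equivalence preserves membership in it. Conversely, suppose a family contains $\emptyset$, avoids a fixed leaf, and is closed under disjoint unions and nested differences. Adding all complements then gives a Dynkin system.

**Definition 3.3 (Split Function).** A *split function* is a map $\theta:2^\Omega\to\mathbb R\cup\{-\infty\}$, not identically $-\infty$, such that $\{\theta<t\}$ is a Dynkin system for every real $t$.

Equivalently, $\theta(\emptyset)=-\infty$, complementary sets have equal values, and the maximum of $\theta(A),\theta(B),\theta(C)$ is attained twice whenever $\Omega=A\sqcup B\sqcup C$. Two sets of finite value $t$ are *$\theta$-equivalent* if they are equivalent modulo $\{\theta<t\}$.

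For a spanning tree $S$ of the complete graph and $e\in S$, we also write $S-e$ for either of the two vertex sets into which deleting $e$ divides $\Omega$. Put
$$O(S,e)=\{u\in\mathcal U_N:\ \theta(S-e)+u_e>\theta(S-e')+u_{e'}\text{ for all }e'\in S,\ e'\ne e\},$$
$$L_\theta=\mathcal U_N\setminus\bigcup_{S,e}O(S,e).$$

**Proposition 3.4** (compare [3, 13])**.** *The separators are exactly the nonempty sets $L_\theta$. The valuated matroid of $L_\theta$ has value $\theta(A)$ on forests with components $A$ and $\Omega\setminus A$, and $-\infty$ elsewhere.*

A proof is in Appendix A.1. We say that a pair *crosses* $A$ if exactly one of its leaves is in $A$.

**Lemma 3.5.** *Let $S$ be a spanning tree and $\emptyset\ne A\ne\Omega$. Then*
$$\theta(A)\le\max\{\theta(S-e):e\in S\text{ crosses }A\}.$$
*If the maximum is finite and attained only at $e$, then $A$ is $\theta$-equivalent to $S-e$.*

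*Proof.* Deleting the crossing pairs cuts $S$ into pieces, and $A$ is a union of pieces. The complement of a piece is the disjoint union of the far sides of the pairs leaving it. This gives the inequality.

For the second claim, let $K\subseteq A$ be the piece incident with $e$. The side of $e$ containing $K$ arises from $K$ by adding far sides of value less than $\theta(S-e)$. The set $A$ arises from $K$ by adding pieces of value less than $\theta(S-e)$. ∎

For $\emptyset\ne A\ne\Omega$, let $\chi_A\in\mathcal U_N$ be the indicator vector of the pairs crossing $A$, and let $\lambda_A(u)$ be the minimum of $u$ over these pairs. We call $A$ a *winner* at $u$ if it maximizes the *score* $\theta(A)+\lambda_A(u)$.

For $e=\{i,j\}$, put $B(u,e)=\{i\}\cup\{k:u_{ik}<u_e\}$. This set is crossed by $e$, and the three point condition gives $\lambda_{B(u,e)}(u)=u_e$.

**Theorem 3.6.** *Let $\theta$ be a split function.*

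*(i) If $u\in O(S,e)$, the winners at $u$ are exactly the sets $A$ crossed by $e$ with $\lambda_A(u)=u_e$. All are $\theta$-equivalent to $S-e$.*

*(ii) Two points lie in the same component of $\mathcal U_N\setminus L_\theta$ if and only if both are outside $L_\theta$ and their winners are $\theta$-equivalent.*

*Proof.* (i) Suppose $e$ crosses $A$ and $\lambda_A(u)=u_e$. Every other crossing pair $e'\in S$ has $u_{e'}\ge u_e$, so $\theta(S-e')<\theta(S-e)$. By Lemma 3.5, the score of $A$ is $\theta(S-e)+u_e$. Such a set exists, namely $B(u,e)$.

For an arbitrary $A$, some crossing $e'\in S$ satisfies $\theta(A)\le\theta(S-e')$. Each such $e'$ bounds the score by $\theta(S-e')+u_{e'}$. Hence the maximum score is $\theta(S-e)+u_e$, and for a winner the only such $e'$ is $e$. Lemma 3.5 now gives the equivalence, and with it $\lambda_A(u)=u_e$.

(ii) The sets $O(S,e)$ are open, so by (i) the class of the winners is constant on components.

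Conversely, each $O(S,e)$ is tropically convex and so connected. It contains $t\chi_A$ for all large $t$ whenever $A$ and $e$ satisfy the last hypothesis of Lemma 3.5, in particular for $A=S-e$ of finite value. It remains to join these rays across one step $A\sim A\cup X$, where $X\ne\emptyset$ and $\theta(X)<\theta(A)$.

Let $B=\Omega\setminus(A\cup X)$. Form $S$ from spanning trees of $A$, $X$ and $B$, a pair $e$ from $A$ to $B$, and a pair from $A$ to $X$. Since $\theta(B)>\theta(X)$, the set $O(S,e)$ contains $t\chi_A$ and $t\chi_{A\cup X}$ for large $t$. ∎

Thus sectors correspond to $\theta$-equivalence classes. The common value of $\theta$ on a class is the *level* of the sector. If there are at least two classes, then $L_\theta\ne\emptyset$, because $\mathcal U_N$ is connected.

**Example 3.7.** Let $H_\omega$ be the tropical hyperplane on which $\max_e(\omega_e+u_e)$ is attained twice, and suppose $\omega$ has distinct coordinates. Then $H_\omega\cap\mathcal U_N=L_\theta$ for $\theta(A)=\max\{\omega_e:e\text{ crosses }A\}$.

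Indeed, a unique maximizer $e$ of $\omega+u$ lies in the maximum spanning tree $S$ of $\omega$, by the cycle condition, and then $u\in O(S,e)$. Two maximizers give winners $B(u,e)$ of different values, so then $u\in L_\theta$. Hence separators include the sections by generic hyperplanes of [12].

**Remark 3.8.** Tropical polytopes are also suggested as separators in [12]. A tropical polytope $K$ with vertices in $\mathcal U_N$ never disconnects $\mathcal U_N$. If $u\notin K$, then for some $e$ it misses $\{v:v_e-u_e=\max(v-u)\}$ [4]. Raising the coordinates of $u$ that cross $B(u,e)$ to at least $t$ gives an unbounded path in this set and in $\mathcal U_N$. The part of $\mathcal U_N$ outside a large ball is connected, since the link of this fan is connected [1].

## 4. Tropical SVMs over the Space of Ultrametrics

Let $P,Q\subset\mathcal U_N$ be finite nonempty sets with rational coordinates. The number of leaves is part of the input. Hardness refers to polynomial-time many-one reductions.

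### 4.1. Hard Margin

**Definition 4.1 (Separation and Margin).** A separator $L$ *separates* $P$ and $Q$ if it misses $P\cup Q$ and no sector meets both sets. The separation is *same-sector* if each of $P$ and $Q$ lies in one sector. Its *margin* is $\min_{\xi\in P\cup Q}d_{\rm tr}(\xi,L)$.

**Theorem 4.2.** *Deciding whether $P$ and $Q$ have a same-sector separation is NEXPTIME-complete. Even when all coordinates lie in $\{0,\dots,6\}$, it is NEXPTIME-hard to distinguish the following cases:*

*(a) there is a same-sector separation of margin at least $1$;*

*(b) there is no same-sector separation.*

Membership is Theorem 5.1(i). Hardness is proved in Appendix A.2–A.5.

**Corollary 4.3.** *No polynomial-time procedure builds, from the data and an index string of polynomial length, a system of strict or weak linear inequalities such that a same-sector separation exists exactly when the system is feasible for some index string.*

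*Proof.* Such a procedure would put the problem in NP. But NP $\ne$ NEXPTIME by the nondeterministic time hierarchy theorem [11]. ∎

The trees in our reduction are not binary. The gap allows us to resolve them.

**Corollary 4.4.** *Fix a rational $\varepsilon\in(0,1/2)$. For binary equidistant trees, it is NEXPTIME-hard to distinguish data having a same-sector separation of margin at least $1-\varepsilon$ from data having none of margin greater than $\varepsilon$.*

*Proof.* Replace each tree of Theorem 4.2 by a binary refinement within distance $\varepsilon$. If either of the two trees is farther than $\varepsilon$ from $L$, the tropical segment between them misses $L$. They then share a sector, and their distances from $L$ differ by at most $\varepsilon$. ∎

### 4.2. Soft Margin

Choose a separator $L$, and assign two distinct sectors to $P$ and $Q$. Put $s(\xi)=d_{\rm tr}(\xi,L)$ if $\xi$ lies in its assigned sector. Otherwise let $s(\xi)$ be minus the distance from $\xi$ to that sector. The *same-sector soft margin value* is the supremum, over these choices and $z\ge0$, of
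$$z-\mathcal C\sum_{\xi\in P\cup Q}\max\{0,\,z-s(\xi)\}.$$

**Corollary 4.5.** *For every $\mathcal C\ge1$, it is NEXPTIME-hard to distinguish same-sector soft margin value at least $1$ from value at most $0$.*

*Proof.* In case (a) of Theorem 4.2, take $z=1$. In case (b), every choice leaves some $s(\xi)\le0$, so the objective is at most $z-\mathcal Cz\le0$. ∎

### 4.3. Capacity

A set of trees is *shattered* if every partition into two nonempty categories has a separation. It is *same-sector shattered* if every such partition has a same-sector separation.

**Theorem 4.6.** *The largest shattered subset of $\mathcal U_N$ has $2^{N-1}-1$ elements. The size $V_N$ of the largest same-sector shattered subset satisfies*
$$\binom{N-3}{\lfloor (N-3)/2\rfloor+1}\le V_N\le(2+o(1))\binom{N-1}{\lfloor (N-1)/2\rfloor}.$$

*Proof.* There are $k=2^{N-1}-1$ unordered splits of $\Omega$ into nonempty sets. If $\theta=0$ on all of them, the $k$ trees $\chi_A$ lie in distinct sectors.

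Given $k+1$ trees, apply (F3) to their vectors $(\lambda_A(u))_A\in\mathbb R^k$. This gives a partition $P,Q$ and scalars $a_u$ such that, for all $A$,
$$\max_{u\in P}(a_u+\lambda_A(u))=\max_{u\in Q}(a_u+\lambda_A(u))=:c_A.$$
For any $\theta$, a maximizer of $\theta(A)+c_A$ wins at a point of $P$ and at a point of $Q$. So this partition has no separation.

For the lower bound on $V_N$, fix leaves $a,b,c$. Consider the trees $\chi_T$, where $T$ runs over the subsets of the other leaves of size $\lfloor(N-3)/2\rfloor+1$. Given a partition, take the sets $T\cup\{a\}$ for $\chi_T\in P$ and $T\cup\{b\}$ for $\chi_T\in Q$. They avoid $c$, and no two are disjoint or nested. With $\emptyset$ and complements they form a Dynkin system.

Let $\theta$ be $0$ on its nontrivial members and $1$ outside it. Up to complements, the class of $\{a\}$ consists of $\{a\}$, the sets $T$ from $P$, and the sets $T\cup\{a,b\}$ from $Q$. The class of $\{b\}$ is symmetric and distinct. Each $\chi_T$ is outside $L_\theta$ with winner $T$, so the separation is same-sector.

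For the upper bound, let $K_P,K_Q$ be the two classes of a same-sector separation, with levels $t_P,t_Q$. A data point $u$ belongs to $P$ exactly when
$$\max_{A\in K_P}\lambda_A(u)-\max_{A\in K_Q}\lambda_A(u)>t_Q-t_P.$$
A class is determined by a Dynkin system and one set. If $\Delta_N$ counts the Dynkin systems, then
$$2^{V_N}-2\le(2^N\Delta_N)^2(V_N+1).$$
Dynkin systems correspond to the linear subclasses of the cycle matroid of the complete graph, and [9] proves $\log_2\Delta_N=(1+o(1))\binom{N-1}{\lfloor(N-1)/2\rfloor}$. Since $V_N<2^{N-1}$, the bound follows. ∎

## 5. Algorithms

By (F2) and Theorem 3.6, a separation of margin at least $z>0$ exists exactly when one can choose a split function $\theta$ and indices $(S_\xi,e_\xi)$ for each data point $\xi$ with the following two properties. First,
$$\theta(S_\xi-e_\xi)+\xi_{e_\xi}\ \ge\ z+\theta(S_\xi-e)+\xi_e\qquad(e\in S_\xi,\ e\ne e_\xi).\tag{1}$$
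Second, the sets $S_\xi-e_\xi$ from different categories are not $\theta$-equivalent. For a same-sector separation, those from the same category must also be $\theta$-equivalent.

Here we take $\theta$ finite on nontrivial sets, since $-\infty$ can be replaced by a very negative number. Maximizing $z$ is the optimization problem for the hard margin SVM.

**Theorem 5.1.** *With or without a prescribed rational lower bound on the margin:*

*(i) same-sector separability is in NEXPTIME;*

*(ii) separability is in EXPTIME.*

*Proof.* (i) Guess the indices and the weak order of all values of $\theta$. The order determines whether $\theta$ is a split function, and it determines the equivalence classes. What remains is a linear system of exponential size.

(ii) Enumerate the indices, and the weak orders of the polynomially many *listed* sets $S_\xi-e$. Let $\mathcal D_i$ be the Dynkin system generated by the listed sets in the lowest $i$ ranks, with $\mathcal D_0=\{\emptyset,\Omega\}$. These systems can be computed in exponential time. The last is $2^\Omega$, by the proof of Lemma 3.5.

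Reject the choice if a listed set of rank $i$ lies in $\mathcal D_{i-1}$. Otherwise, any values $t_1<t_2<\cdots$ define a split function equal to $t_i$ on $\mathcal D_i\setminus\mathcal D_{i-1}$. Check the required inequivalences, and solve (1) for the $t_i$.

No solution is lost. If $\theta$ is a solution, this construction reproduces its listed values and can only shrink its sublevel sets. It therefore creates no new equivalence between listed sets. ∎

## 6. Discussion

The lower bounds concern the worst case, with a growing number of leaves and with all separators of Definition 3.1 allowed. They leave room for efficient methods that use a smaller family.

**Problem 6.1.** What is the complexity of same-sector separation by tropicalizations of classical linear subspaces?

**Problem 6.2.** Does NEXPTIME-hardness hold for binary trees when no margin is prescribed?

**Problem 6.3.** Does $V_N\sqrt N/2^N$ converge, and to what limit?

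## Appendix A. Technical Details

### A.1. Proof of Proposition 3.4

Let $L(\nu)$ be a separator containing $u$. For each cocircuit $c_T$, the vector $\max(c_T,u-t)$ lies in $\mathcal U_N$ by (F1). Letting $t\to\infty$ shows that $c_T$ satisfies the three point condition. Since $c_T=-\infty$ on $T$, it is $-\infty$ inside each component of $T$. Its other values depend only on the two components joined.

Thus $\nu=-\infty$ off forests. On forests, $\nu$ is unchanged by exchanges that preserve the two components. Such exchanges connect all forests with given components, so $\nu$ comes from a function $\theta$ as stated. The three point condition for the cocircuits says that $\theta$ is a split function.

For any $\nu$ of this form, consider an $(N-1)$-set $S$ that is not a spanning tree. Either all $\nu(S-e)$ are $-\infty$, or they are constant on the unique cycle of $S$ and $-\infty$ off it. So $\operatorname{gap}_S$ vanishes on all vectors satisfying the three point condition. Hence $L(\nu)\cap\mathcal U_N=L_\theta$.

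Conversely, let $\theta$ be a split function and define $\nu$ from it. Its cocircuits satisfy the three point condition. By (F1), it suffices to prove $\operatorname{gap}_S(c_T)=0$ when $S$ is a spanning tree and $T$ is a forest with components $A,B,C$.

Let $m_{AB}$ be the maximum of $\theta(S-e)$ over the pairs $e\in S$ joining $A$ to $B$, and define $m_{AC},m_{BC}$ likewise. Suppose there is a unique largest term, that its pair joins $A$ to $B$, and that $\theta(A)\le\theta(B)$. Then
$$m_{AB}+\theta(C)>m_{AC}+\theta(B),\qquad m_{AB}+\theta(C)>m_{BC}+\theta(A).$$
As $\theta(C)\le\theta(B)$, the first inequality gives $m_{AB}>m_{AC}$. Lemma 3.5 then gives $\theta(A)=m_{AB}$. The second inequality now gives $\theta(C)>m_{BC}$, so $\theta(C)\le m_{AC}$ by Lemma 3.5. Therefore $m_{AB}+\theta(C)\le\theta(B)+m_{AC}$, a contradiction. ∎

### A.2. From Set Systems to Trees

A *linking instance* consists of two lists $\mathcal P,\mathcal Q$ of pairs $(A,X)$ of disjoint nonempty sets with $A\cup X\ne\Omega$. One first entry $A_0$ of $\mathcal Q$ is distinguished, and we require:

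**(R)** For any two leaves, $\mathcal P$ has a pair $(F,A_0)$ in which $F$ contains neither leaf.

A Dynkin system $\mathcal D$ *links* a list if it contains all second entries, while the first entries lie outside $\mathcal D$ and are equivalent modulo $\mathcal D$. A *solution* is a pair of Dynkin systems $\mathcal D_0\subseteq\mathcal D_1$ such that $\mathcal D_0$ links $\mathcal Q$ and $\mathcal D_1$ links $\mathcal P$. In a solution $A_0\in\mathcal D_1$, so all first entries of $\mathcal Q$ lie in $\mathcal D_1$.

**Lemma A.1.** *From a linking instance one can construct in polynomial time sets $P,Q$ with coordinates in $\{0,\dots,6\}$. They satisfy (a) of Theorem 4.2 if the instance has a solution, and (b) otherwise.*

*Proof.* Write $\chi_{A,X}=\max(\chi_A,\chi_X)$. For each $(A,X)\in\mathcal P$, put the three *partition trees*
$$5\chi_A,\qquad5\chi_{A\cup X},\qquad5\chi_{A,X}$$
into $P$. Do the same for $\mathcal Q$ and $Q$. Fix $(F_0,A_0)\in\mathcal P$, let $R=\Omega\setminus(A_0\cup F_0)$, and set
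$$u(a,b)=a\chi_{A_0}+b\chi_{A_0,F_0}.$$
Add $u(1,2)$ and $u(1,5)$ to $P$, and add $u(3,2)$ to $Q$.

*A solution gives a separation.* Let $\theta$ be $0$ on the nontrivial members of $\mathcal D_0$, $2$ on $\mathcal D_1\setminus\mathcal D_0$, and $4$ outside $\mathcal D_1$. For a pair $(A,X)$, use $S$ and $e$ from the proof of Theorem 3.6(ii). At each of its three trees, the term of $e$ is $\theta(A)+5$, and all other terms are at most $\theta(A)+3$. So these trees lie in the sector of $A$, with gap at least $2$.

For $u(a,b)$, take spanning trees of $A_0,F_0,R$, and join $A_0$ and $F_0$ to $R$. The two joining terms are $2+a+b$ and $4+b$, and the others are at most $4$. Thus $u(3,2)$ lies in the sector of $A_0$, and the other two trees lie in that of $F_0$, each with gap $1$. By (F2), the margin is at least $1$.

*A same-sector separation gives a solution.* Let $L_\theta$ be one, with levels $t_P,t_Q$, and let $M=\max\theta$.

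Every set other than $A_0$ and its complement has the same score at $u(3,2)$ and $u(1,2)$. If it won at the former, it would win at the latter. So $A_0$ wins at $u(3,2)$, and
$$t_Q=\theta(A_0)\ge M-5.\tag{2}$$
At $u(1,5)$, the set $A_0$ cannot win, although its score exceeds $M$. Sets that are not unions of $A_0,F_0,R$ have score at most $M$. Hence $F_0$ or $R$ wins, and its value exceeds $\theta(A_0)$. By the definition of a split function,
$$\theta(F_0)=\theta(R)>t_Q.\tag{3}$$

We claim that every winner at a partition tree is a union of its blocks. Otherwise the tree lies in some $O(S,e)$ and has coordinate $0$ at $e$. The origin then also lies in $O(S,e)$. By Theorem 3.6(i), this sector has level $M$, and the sets of value $M$ are exactly those crossed by $e$. By (3), $t_P=M$ and $e$ does not cross $A_0$.

Choose $(F,A_0)\in\mathcal P$ with $F$ avoiding both leaves of $e$. The sets $F$ and $F\cup A_0$ have value below $t_P$, so they do not win at $5\chi_F$ and $5\chi_{F\cup A_0}$, respectively. Both therefore have value below $M-5$. So does their difference $A_0$, contradicting (2). This proves the claim.

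Now let $(A,X)$ be a pair in either list, and let $t$ be the level of its category. By the claim, $A$ and $A\cup X$ belong to the class of that category, so $\theta(X)\le t$. If equality held, all three blocks would win at $5\chi_{A,X}$. This contradicts Theorem 3.6(i), since a pair crosses at most two blocks. Hence $\theta(X)<t$. By (3), $t_P>t_Q$, so $\{\theta<t_Q\}\subseteq\{\theta<t_P\}$ is a solution. ∎

### A.3. Switching Systems as Subset Sums

A *switching system* has finitely many *cells*, each with its own finite set of *letters*. One cell, the *register*, has the letters *blank* and *full*. There are also *data tokens* $t_{j,b}$ for $0\le j\le n$ and $b\in\{0,1\}$. A *token* is a letter or a data token.

A *configuration* selects one letter in each cell. If the register is full, it also selects a word $\tau\in\{0,1\}^{n+1}$, represented by the tokens $t_{j,\tau_j}$.

A *switch* $\kappa$ specifies a cell, two of its letters, and a set $I(\kappa)$ of *inhibited* tokens. Among the letters of that cell, exactly the other ones are inhibited. The switch is *enabled* at configurations avoiding $I(\kappa)$, and there it exchanges its two letters, in either direction.

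Inhibition can require other cells to show given letters. It can also require the register to be full with $\tau_j=b$. Exactly one switch acts on the register. It inhibits no data token, and it loads or erases an arbitrary word.

Let $E$ consist of the tokens $\alpha$, a copy $\bar\alpha$ of each, the switches, and one more element $\ell$. For $s\in\{0,1\}$, impose these equations on the indicator vector of a subset of $E$:
$$\sum_\kappa\kappa=\ell,\qquad \sum_{\alpha\text{ letter of }c}\alpha=s+\sum_{\kappa\text{ on }c}\kappa,\qquad t_{j,0}+t_{j,1}=\text{full},\qquad \bar\alpha=\alpha+\sum_{\kappa:\,\alpha\in I(\kappa)}\kappa.$$
Here $c$ runs over all cells, $j$ over $0,\dots,n$, and $\alpha$ over all tokens. Call the solutions for $s=0$ *neutral*, and those for $s=1$ *states*. A solution contains at most one switch and none of its inhibited tokens. Its barred elements are determined by the rest. This gives the following description.

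* A nonempty neutral set has one switch $\kappa$ and one of its two letters $\alpha$. We call it the *half-move* $X(\kappa,\alpha)$. If $\alpha$ is *full*, it also carries a word, and we write $X(\tau)$.
* A state without a switch is a configuration.
* A state with a switch $\kappa$ has both letters of $\kappa$, and one letter in every other cell. We call it a *midpoint*. It contains exactly two configurations, which $\kappa$ exchanges.

All half-moves contain $\ell$. So no two are disjoint, and no two are properly nested, since the difference would be neutral. Call two states *adjacent* if one properly contains the other. They are then a midpoint and one of its configurations, and their difference is a half-move.

Write each equation as left side minus right side equals zero. On 0–1 vectors, each difference has absolute value at most $|E|+1$. Multiply the equations by distinct powers of $|E|+2$ and add them. This gives integer weights $\mu$ on $E$ and an integer $\sigma$, of polynomial bit length, such that
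$$Y\text{ is neutral}\iff\mu(Y)=0,\qquad Y\text{ is a state}\iff\mu(Y)=\sigma.$$

### A.4. Excluding Unintended Sets

A solution of a linking instance may contain sets that we never listed. We now add leaves that force the relevant ones to obey the equations above.

Choose $q=2^k>\sum_{e\in E}|\mu(e)|$ and a power of two $h\ge(k+2)q$, both minimal. The *denominations* are, in this order,
$$q+1,\ q+2,\ q+4,\ \dots,\ q+2^{k-1},\quad q,\ 2q,\ 4q,\ \dots,\ h.$$
All except $h$ are called *small*, and their sum is less than $2h$. A sum of denominations is in *normal form* if it uses each small one at most once.

An integer has at most one normal form: its residue modulo $q$ determines the first $k$ multiplicities, and binary expansion determines the rest. Every integer $g\ge(k+1)q$ has one.

Let $W$ be a set of new leaves whose weights are denominations, with total $64h-\sigma$. It consists of two copies of each small denomination and the normal form of the remaining amount. Construct $W'$ in the same way with negated weights, so that $\Omega=E\sqcup W\sqcup W'$ has total weight $0$.

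Each of $W,W'$ has at least $55$ *large* elements, of weight $\pm h$. For every state $Y$, the *sides* $W\cup Y$ and $W'\cup(E\setminus Y)$ have weights $64h$ and $-64h$.

Let $\mathcal G$ consist of the following sets of weight zero:

* all nonempty subsets of $W\cup W'$ of weight zero with at most four elements;
* for each $e\in E$, one set consisting of $e$, a fixed large element of $W'$, and a normal form of $h-\mu(e)$ in $W$;
* the corresponding sets with $W,W'$ exchanged and all weights negated.

Call a set of $32$ large elements of $W$ a *target*. A *large pair* consists of one large element from each of $W$ and $W'$. Large pairs belong to $\mathcal G$.

**Lemma A.2.** *Let $\mathcal D\supseteq\mathcal G$ be a Dynkin system that omits some target. Let $Y$ be a state with $W\cup Y\in\mathcal D$. If $Z\in\mathcal D$ is contained in a side $B$ of $Y$, then $Z$ or $B\setminus Z$ is a neutral subset of $E$.*

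*Proof.* First let $B=W\cup Y$.

*Step 1: making change.* Let $X,X'\subseteq W$ have equal weight, less than $55h$. Let $C$ consist of elements of $E$ and at most two large elements of $W'$. We claim that $X\cup C\in\mathcal D$ if and only if $X'\cup C\in\mathcal D$.

We can replace $J\subseteq X$ by $J'\subseteq W\setminus X$ whenever they have equal weight and at most two elements each. To do so, choose $K\subseteq W'\setminus C$ with weights opposite to those of $J$. Add $K\cup J'$ and remove $K\cup J$. Both sets are in $\mathcal G$.

This allows exchanges of equal denominations, and the carries
$$2(q+2^j)\to(q+2^{j+1})+q,\qquad 2\cdot(2^jq)\to2^{j+1}q.$$
Always carry from the last small denomination that occurs at least twice. The required elements come later in the order, so they are available. The multiplicity vector decreases lexicographically, and the process ends at the unique normal form. This proves the claim.

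*Step 2: adding weights.* Call an integer $g\in(-q,48h]$ *present* if $\mathcal D$ contains a set consisting of one large element of $W'$ and a subset of $W$ of weight $g+h$. Sets of this shape exist. If one is in $\mathcal D$, all are, by Step 1 and by adding and removing large pairs. The number $0$ is present.

Suppose $g_1,g_2,g_1+g_2$ all lie in $(-q,48h]$. If two are present, so is the third. Indeed, choose disjoint representatives of $g_1$ and $g_2$ in normal form. By Step 1, their union is equivalent to a representative of $g_1+g_2$ together with a large pair.

*Step 3: removing elements of $E$.* If $Z'\in\mathcal D$ lies in $W\cup E$ and has weight at most $48h$, then $\mu(Z')$ is present.

To see this, first add a large pair that avoids the fixed element of $W'$. For each $e\in Z'\cap E$ in turn, add a large pair that uses the fixed element. Rearrange the part in $W$ into the normal form used by the generator of $e$ and a disjoint remainder. Then remove that generator.

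The remainder has weight greater than $h-q\ge(k+1)q$, so it has a normal form. The part in $W$ always has weight below $51h$, so Step 1 applies. We end with a representative of $\mu(Z')$.

*Step 4: reaching a target.* Replacing $Z$ by $B\setminus Z$ if necessary, assume $g=\mu(Z)\le32h$. Then $g$ is present. Suppose $g\ne0$. By Step 2 we may replace $g$ by $|g|$.

If $0<g\le16h$, then $2g$ is present. If $16h<g\le32h$, then every $X\subseteq W$ of weight $g$ lies in $\mathcal D$, as we see by removing a large pair from a representative. In that case Step 3, applied to $B\setminus X$, shows that $64h-g$ is present. By Step 2, so is $64h-2g$.

Since $64h$ is a power of two, the map $g\mapsto\min(2g,64h-2g)$ raises the 2-adic valuation of every $g\in(0,32h)$. Its values lie in $(0,32h]$, so iteration reaches $32h$. Then every target lies in $\mathcal D$, a contradiction.

Hence $\mu(Z)=0$. Each element of $W$ has weight at least $q>|\mu(Z\cap E)|$, so $Z\subseteq E$.

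For the other side, negate all weights. If $\mu(Z)\ne0$, the same argument puts a set of $32$ large elements of $W'$ in $\mathcal D$. Its union with any target is a disjoint union of large pairs, so again every target lies in $\mathcal D$. ∎

### A.5. Proof of Hardness in Theorem 4.2

We reduce from Succinct 3SAT, which is NEXPTIME-complete [10]. The input is a circuit that, given $y\in\{0,1\}^m$, outputs the three literals of clause $y$. Variables are indexed by $\{0,1\}^n$. A literal is a word $\tau=(\tau_0,v)$, asserting that variable $v$ has value $\tau_0$. After padding addresses, the variables $0^n$ and $1^n$ do not occur.

By introducing a variable for each gate, construct a 3-CNF $\Psi(y,x,w)$ of polynomial size such that $x$ is a literal of clause $y$ exactly when $\Psi(y,x,w)$ holds for some $w$.

**The switching system.** Besides the register, the cells are:

* binary *counter* cells $y_0,\dots,y_m$, where $y=(y_1,\dots,y_m)$;
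* binary *work* cells for $x=(x_0,\dots,x_n)$ and $w$;
* a *stage* in $\{0,1,2\}$, a *mode* in $\{\text{main},\text{auxiliary}\}$, and a binary *probe*;
* one *flag*, down or up, for each test.

The *tests* are the clauses of $\Psi$ and the *comparisons* "the register is full and $\tau_j=x_j$", for $0\le j\le n$. The switches are as follows.

1. A flag can flip when its test holds. We use one switch for each satisfying pattern of the test.
2. When all flags are down, the register, a work cell, or $y_i$ with $i\ge1$ can change. Changing one of $x_1,\dots,x_n$ also requires stage $0$. Changing $y_i$ also requires $y_{i-1}=1$ and $y_0=\dots=y_{i-2}=0$.
3. The cell $y_0$ can flip when all flags are up.
4. For $i=0,1$, the stage can change between $i$ and $i+1$ when all comparison flags are up and $x_0=i$.
5. The mode can change when the whole counter and the probe are zero.
6. Three switches flip the probe. The switch $\kappa_0$ is always enabled, $\kappa_1$ requires main mode, and $\kappa_2$ requires stage $2$.
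7. In auxiliary mode with probe $0$, every cell other than the mode, probe and register can change freely.

We need two observations. Rules 1–6 preserve the property that every raised flag has a true test. Also, the counter moves in rules 2 and 3 form the reflected Gray code. This is a single path from $(0,\dots,0)$ to $(0,\dots,0,1)$, and it flips $y_0$ at every value of $y$.

**The linking instance.** Let $A_0=X(\kappa_0,1)$. Adding it to a configuration with probe $0$ gives a midpoint of $\kappa_0$. Call all half-moves other than $A_0$ and the $X(\tau)$ *basic*. There are polynomially many, and every midpoint contains one.

Let $Y_0$ be the configuration in main mode with blank register, flags down and all other cells zero. Obtain $Y_{\rm end}$ from it by setting $y_m=1$, and $Y_{\rm aux}$ by changing the mode. Put $U_0=Y_{\rm aux}\cup A_0$.

Call a configuration *free* if it has auxiliary mode, probe $0$, and register blank, $0^{n+1}$ or $1^{n+1}$. A *sample* is $Y_0$, a free configuration, or a configuration reached from one of these by one switch with two basic halves.

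Every basic half-move is disjoint from a sample, which can be found in polynomial time. Indeed, every switch with two basic halves is enabled at $Y_0$ or at a free configuration. For $X(\kappa_0,0)$, use $Y_0$ with its probe flipped by $\kappa_1$. For the blank half of the register switch, use a free configuration with word $0^{n+1}$ and flags down.

On the set $\Omega$ of Section A.4, let $\mathcal Q$ contain:

* $(W\cup Y,X)$ for each basic half-move $X$, with one sample $Y$ disjoint from $X$;
* $(W\cup Y_{\rm end},\,X(\kappa_1,1))$;
* $(A_0,\ \Omega\setminus(W\cup U_0))$.

Let $\mathcal P$ contain:

* $(F,G)$ for each $G\in\mathcal G$, with one target $F$ disjoint from $G$;
* $(F,A_0)$ for each two leaves, with one target $F$ avoiding both.

Condition (R) holds, and the construction takes polynomial time. By Lemma A.1, it remains to show that this instance has a solution exactly when the formula is satisfiable.

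**A satisfying assignment gives a solution.** Give variable $0^n$ the value $0$ and variable $1^n$ the value $1$. Put
$$\mathcal D_1=\{Z\subseteq\Omega:\mu(Z)\equiv0\pmod{64h}\}.$$
This Dynkin system contains $\mathcal G$ and $A_0$, and no target. Any two targets are equivalent, by adding and removing large pairs. So $\mathcal D_1$ links $\mathcal P$.

Let $\mathcal N$ consist of the basic half-moves and the $X(\tau)$ for true literals $\tau$. Let $\mathcal R$ be the set of states reachable from $U_0$ by adding and removing members of $\mathcal N$. Every configuration in $\mathcal R$ has these properties:

* the mode is auxiliary and the probe is $1$;
* the register is blank or holds a true literal;
* every raised flag has a true test;
* the stage is $0$, or it is $1$ and variable $(x_1,\dots,x_n)$ has value $0$.

They hold at the only configuration reachable from $U_0$ in one step. While they hold, rules 5 and 7 and the switches $\kappa_1,\kappa_2$ are disabled. The switch $\kappa_0$ cannot be completed, since $A_0\notin\mathcal N$. Rules 1–3 preserve the properties. Rule 4 requires $x$ to be a true literal, so it can lead to stage $1$ only as stated, and never to stage $2$.

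Consider the family $\{\emptyset\}\cup\mathcal N\cup\{W\cup Y:Y\in\mathcal R\}$. We check that it is closed under disjoint unions and nested differences. Two half-moves are neither disjoint nor properly nested. A half-move and a state are handled by the definition of $\mathcal R$. Two properly nested states of $\mathcal R$ differ by a half-move. It is not $A_0$, because the smaller state has probe $1$. It is not $X(\tau)$ for a false $\tau$, because no state of $\mathcal R$ carries a false literal. So it lies in $\mathcal N$.

Adding complements gives a Dynkin system $\mathcal D_0\subseteq\mathcal D_1$. It contains all second entries of $\mathcal Q$, and it omits $A_0$.

Moves in $\mathcal N$ connect $Y_0$ to $Y_{\rm aux}$ and to every sample: change the mode, load the register if needed, and use rule 7. They also connect $Y_0$ to $Y_{\rm end}$ along the Gray code. Before each flip of $y_0$, set $x$ to a true literal of clause $y$, choose a suitable $w$, load $\tau=x$, and raise the flags. Undo these preparations after the flip.

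Finally, the last pair of $\mathcal Q$ makes $A_0$ equivalent to the complement of $W\cup Y_{\rm aux}$. So all first entries are equivalent to $A_0$, and $\mathcal D_0$ links $\mathcal Q$.

**A solution gives a satisfying assignment.** Let $\mathcal D_0\subseteq\mathcal D_1$ be a solution. Call a half-move *available* if it lies in $\mathcal D_0$, and call a state $Y$ *low* if $W\cup Y\in\mathcal D_0$. All basic half-moves are available, $A_0$ is not, and $U_0$ is low. Available half-moves preserve lowness. Call a literal $\tau$ *chosen* if $X(\tau)$ is available.

*Claim 1. No configuration in main mode or at stage $2$ is low.*

Otherwise $\kappa_1$ or $\kappa_2$ would make it low with either value of the probe. Adding $X(\kappa_0,0)$ to the version with probe $1$ would give a low midpoint. Its difference from the version with probe $0$ is $A_0$, which would then be available.

*Claim 2. Two opposite literals are never both chosen.*

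Suppose $(0,v)$ and $(1,v)$ are chosen. From $U_0$, remove $X(\kappa_0,0)$. Set $x=(0,v)$, load this literal, raise the comparison flags, and pass to stage $1$. Lower the flags and erase the register. Set $x_0=1$, load $(1,v)$, raise the comparison flags, and pass to stage $2$. All these half-moves are available, contradicting Claim 1.

*Claim 3. Available half-moves lead from $Y_{\rm end}$ to a configuration with zero counter.*

Let $\mathcal K$ be the set of states they reach, and suppose the claim fails. Rule 5 is then never enabled at a configuration of $\mathcal K$. So no state in or adjacent to $\mathcal K$ contains the auxiliary letter. None of these states is low, by Claim 1 and because each midpoint contains a basic half-move.

For $Y\in\mathcal K$ we have $W\cup Y\in\mathcal D_1$, since this holds for $Y_{\rm end}$ and $\mathcal D_0\subseteq\mathcal D_1$. Up to complements, a step of equivalence modulo $\mathcal D_0$ from $W\cup Y$ removes some nonempty $X\in\mathcal D_0$ from a side $B$ of $Y$.

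By Lemma A.2, either $X$ or $B\setminus X$ is neutral. In the second case $X$ is a side of $Y$ or of a state adjacent to $Y$. That state would be low, which we have excluded. So $X$ is an available half-move, and the step stays in $\mathcal K$.

The class of $W\cup Y_{\rm end}$ therefore consists of sides of states. It does not contain $A_0$, although $\mathcal D_0$ links $\mathcal Q$. This contradiction proves the claim.

Follow a path given by Claim 3 up to its first configuration with zero counter. The mode stays main, so rule 7 is never used. The path therefore traverses the whole Gray code and flips $y_0$ at every $y$. At each such flip all flags are up, so all tests hold, and the register contains a literal of clause $y$. The register started blank, so that literal was loaded by an available half-move and is chosen.

Every clause thus contains a chosen literal. By Claim 2, the chosen literals extend to a satisfying assignment. ∎
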